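# Edge criteria for sequences of regressions: a short proof by active walks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** *Wermuth's edge criterion decides, from one submatrix of a binary matrix, whether a regression graph implies a conditional independence or a conditional dependence. We prove both parts directly from the pairwise independences that define the graph. The independence part takes one induction along the generating order. The dependence part takes one geometric series, in which a Gaussian conditional covariance is a sum over active walks and equal monomials have equal signs. No global Markov property, completeness theorem or partial inversion formula is assumed. The printed definition of the edge matrices needs a correction, which we supply.*

*Key words:* Active walks, Compositional graphoids, Edge matrices, Faithfulness, Regression graphs.

## 1 Introduction and motivation

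**Edge criteria.** A regression graph describes a distribution built in steps: first the context variables, then one single or joint response at a time given its past. One wants to know what the graph implies for two sets of variables, $\alpha$ and $\beta$, given a third set $c$.

The main result of Wermuth (2012), her Proposition 3 with the matrices of her Proposition 2, answers this with a binary matrix $\mathcal P_{\alpha|\beta.c}$. Independence is implied if the matrix is zero, and dependence is implied otherwise. The variables may be of any type. We prove both propositions as Theorem 1. Throughout, we refer to the arXiv text of that paper.

Two points about the statement need care. First, the auxiliary matrix $\mathcal Q$ as printed there gives wrong answers on three nodes. We use the form of Marchetti and Wermuth (2009), extended to joint responses and context variables. Second, an implied dependence is a property of the family generated over the graph, since single members may have path cancellations. This is also the reading in the discussion of Wermuth (2012). Section 3 shows that neither point can be avoided.

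**Earlier proofs.** The original argument uses the partial inversion formulas of Wermuth and Cox (2004). It transfers them to binary matrices by a lemma that presupposes the absence of self-cancellation (Marchetti and Wermuth, 2009, Lemma 3). Beyond Gaussian distributions it rests on the equivalence of pairwise and global Markov properties.

A proof can also be assembled from results on separation, once the matrices are translated into paths. Sadeghi and Wermuth (2016) replace conditioning on the past by conditioning on anterior sets. Sadeghi and Lauritzen (2014), or Lauritzen and Sadeghi (2018), then give the global Markov property. Without full lines one may instead combine Kang and Tian (2005) with Richardson (2003). Dependence follows from the completeness theorem of Richardson and Spirtes (2002), which builds on their theory of marginalizing and conditioning in ancestral graphs. A determinantal alternative is trek separation (Sullivant, Talaska and Draisma, 2010).

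**Walks in place of paths.** Our proof uses none of these results. It needs no ancestor sets, moral graphs or expansions of determinants, and it never has to shorten a walk to a path.

Several of its ideas are known. Separation by walks was used by Koster (2002). The sets in Proposition 1 are essentially the marks of the Bayes-ball algorithm of Shachter (1998), and induction along a generating order goes back to Verma and Pearl (1988). Lemma 1 merges steps familiar from Pearl and Paz (1987) and Kauermann (1996). Cutting walks at their collisions, as in Lemma 3, appears for graphs without full lines in Marchetti and Wermuth (2009) and in the walk algebra of Zhao (2024), who also relates it to Gaussian linear systems.

Lemma 2 is a conditional version of the rule of Wright (1934) and of the walk sums of Malioutov, Johnson and Willsky (2006); see Peña (2020) for singly connected graphs. That a monomial determines its sign was shown for subdeterminants by Draisma, Sullivant and Talaska (2013). For our series this fact reduces to counting arrowheads. The final null-set argument is that of Spirtes, Glymour and Scheines (1993).

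**Structure of the paper.** Section 2 fixes notation, and Section 3 gives the examples that delimit the statement. Section 4 proves that active walks decide independence and dependence. Section 5 shows that the edge matrices record these walks and deduces the theorem. Section 6 is a brief discussion.

## 2 Definitions and terminology

**Graphs and walks.** The finite node set $N$ of a *regression graph* $G$ is split into responses $u$ and context nodes $v$. The responses are partitioned into blocks $g_1,\dots,g_J$. The *past* of $g_j$ is
$$g_{>j}=g_{j+1}\cup\dots\cup g_J\cup v,$$
so that $g_{>J}=v$ and $g_{>0}=N$. We often omit union signs.

A node pair has at most one edge. *Full lines* lie within $v$ and *dashed lines* within a block. An *arrow* $i\leftarrow k$ points to some $i\in g_j$ from a *parent* $k\in g_{>j}$. This arrow has a *head* at $i$ and a *tail* at $k$. A dashed line has two heads and a full line has two tails. Thus heads occur only at responses.

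A *walk* is a sequence of consecutive edges, with repetitions allowed. A single node counts as an empty walk, which has no head. A visit to an inner node is a *collision* if both adjoining edges have a head there, and is *transmitting* otherwise. A walk is **active given $c$** if all its collisions are in $c$ and all its transmitting visits are outside $c$.

For disjoint sets $\alpha,\beta$, a shortest active walk between them has no inner node in $\alpha\beta$. This gives:

> **Endpoint rule.** Whether an active walk between $\alpha$ and $\beta$ exists does not depend on which nodes of $\alpha\beta$ are in the conditioning set.

**Distributions generated over a graph.** We write $x\perp y\mid d$ if $Y_x$ and $Y_y$ are independent given $Y_d$, and $x\pitchfork y\mid d$ otherwise. Independence holds trivially if $x$ or $y$ is empty. Every distribution satisfies symmetry and

- *decomposition* and *weak union*: $x\perp yz\mid d$ implies $x\perp y\mid d$ and $x\perp y\mid zd$;
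- *contraction*: $x\perp y\mid zd$ and $x\perp z\mid d$ imply $x\perp yz\mid d$.

A distribution is a *compositional graphoid* if it also satisfies

- *composition*: $x\perp y\mid d$ and $x\perp z\mid d$ imply $x\perp yz\mid d$;
- *intersection*: $x\perp y\mid zd$ and $x\perp z\mid yd$ imply $x\perp yz\mid d$.

It is *generated over $G$* if each pair $i,k$ without an edge satisfies
$$
\begin{aligned}
&i\perp k\mid g_{>j}\setminus\{k\} &&\text{for } i\in g_j,\ k\in g_j\cup g_{>j},\\
&i\perp k\mid v\setminus\{i,k\} &&\text{for } i,k\in v.
\end{aligned}\tag{1}
$$
For context nodes in different connected components, (1) follows from the factorization assumed in Wermuth (2012).

The graph is a *dependence base* for a compositional graphoid generated over it if two more conditions hold. The statement in (1) fails for each pair that has an edge. The distribution is *singleton-transitive*: for single nodes $h,i,k$, the statements $i\perp k\mid d$ and $i\perp k\mid hd$ together imply $i\perp h\mid d$ or $k\perp h\mid d$. Every traceable regression has a dependence base by definition.

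**The Gaussian family.** Let
$$Y_u=BY_N+\eta,\qquad \eta\sim\mathcal N(0,W),\qquad Y_v\sim\mathcal N(0,\Lambda^{-1}),$$
with $\eta$ independent of $Y_v$. The free parameters are $B_{ik}$ for each arrow $i\leftarrow k$, $W_{ik}$ for each dashed line, $\Lambda_{ik}$ for each full line, and the diagonals of $W$ and $\Lambda$. All other entries are zero. The parameters range over the open set on which the symmetric matrices $W$ and $\Lambda$ are positive definite.

Put $H=I_{uN}-B$ and pad $\Lambda$ with zeros to size $N\times N$. The exponent of the density shows that the concentration matrix of $Y_N$ is
$$\Sigma^{-1}=\Lambda+H^{\mathrm T}W^{-1}H. \tag{2}$$

Given its past, $Y_{g_j}$ has regression coefficients in $B$ and covariances in $W$. So a statement in (1) holds exactly when the parameter of that pair is zero.

A Gaussian independence is a zero block in a conditional covariance matrix, and also in a marginal concentration matrix. This gives composition and intersection. Singleton transitivity follows from
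$$\sigma_{ik|hd}=\sigma_{ik|d}-\sigma_{ih|d}\,\sigma_{hk|d}/\sigma_{hh|d},$$
where $\sigma_{ik|d}=\operatorname{cov}(Y_i,Y_k\mid Y_d)$. Hence $G$ is a dependence base whenever all edge parameters are nonzero.

**Induced edge matrices.** The binary $N\times N$ matrices $\mathcal H$ and $\mathcal W$ have ones on the diagonal. Off the diagonal, $\mathcal H_{ik}=1$ means an arrow $i\leftarrow k$ or a full line, and $\mathcal W_{ik}=1$ means a dashed line. The operator $\operatorname{In}$ replaces nonzero entries by ones. The *partial closure* $\operatorname{zer}_a\mathcal F$ has a one at $(i,k)$ exactly when
$$\mathcal F_{ih_1}\mathcal F_{h_1h_2}\cdots\mathcal F_{h_lk}=1\quad\text{for some } l\ge0 \text{ and } h_1,\dots,h_l\in a.$$

For any split $N=(a,b)$, put $r=b\cap u$ and $\mathcal K=\operatorname{zer}_a\mathcal H$. Let $\mathcal L$ be the identity matrix with its $(r,a)$ block replaced by $\mathcal K_{ra}$, and let
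$$\mathcal V=\operatorname{In}[\mathcal L\mathcal W\mathcal L^{\mathrm T}],\qquad \mathcal Q=\operatorname{zer}_b\mathcal V. \tag{3}$$
The *induced edge matrices* are
$$
\begin{aligned}
\mathcal P_{a|b}&=\operatorname{In}[\mathcal K_{ab}+\mathcal K_{aa}\mathcal Q_{ab}\mathcal K_{bb}],\\
\mathcal S_{aa|b}&=\operatorname{In}[\mathcal K_{aa}\mathcal Q_{aa}\mathcal K_{aa}^{\mathrm T}],\\
\mathcal S^{bb.a}&=\operatorname{In}[\mathcal K_{bb}+\mathcal K_{rb}^{\mathrm T}\mathcal Q_{rr}\mathcal K_{rb}].
\end{aligned}\tag{4}
$$
For a directed acyclic graph, taken with $v=\emptyset$, this is equation (2.8) of Marchetti and Wermuth (2009).

## 3 Illustrations of the scope of the criteria

**Example I: a collision.** Wermuth (2012) has the first two formulas of (4), but prints
$$\mathcal Q_{uu}=\operatorname{zer}_b\mathcal W_{uu},\qquad \mathcal Q_{uv}=0,\qquad \mathcal Q_{vv}=\mathcal K_{vv}$$
in place of (3). Take $2\rightarrow1\leftarrow3$ with $a=\{2\}$. The printed $\mathcal Q$ is the identity, so $\mathcal P_{a|b}=0$. This would give $2\perp\{1,3\}$, contrary to the arrow $1\leftarrow2$. The factor $\mathcal L$ repairs this.

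**Example II: three context nodes.** Take full lines for the pairs $1,2$ and $2,3$, with $a=\{1\}$. The printed $\mathcal Q$ gives $\mathcal K_{11}\mathcal Q_{12}\mathcal K_{23}=1$, although $1\perp3\mid2$ is a defining statement. With $b=N$, the printed third matrix, $\operatorname{In}[\mathcal H_{bb}^{\mathrm T}\mathcal Q_{bb}\mathcal H_{bb}]$, has the same false entry. The restriction to $r$ in (3) and (4) repairs this.

**Example III: a path cancellation.** With independent standard Gaussian errors, let
$$Y_3=\varepsilon_3,\qquad Y_2=Y_3+\varepsilon_2,\qquad Y_1=Y_2-Y_3+\varepsilon_1.$$
The complete directed acyclic graph is a dependence base, yet $1\perp3$. So a nonzero entry cannot guarantee dependence in every single distribution. Assuming set transitivity does not help, since on three variables it coincides with singleton transitivity.

## 4 Tracing active walks

Throughout this section, $\alpha,\beta,c$ are disjoint subsets of $N$.

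**Independences.** Composition, contraction and intersection can be used as a single rule.

**Lemma 1. Combining pairwise independences.** *In a compositional graphoid, let $x,y$ be disjoint and let $d$ be any set of nodes. If $i\perp k\mid d\setminus\{i,k\}$ for all $i\in x$ and $k\in y$, then $x\perp y\mid d\setminus xy$.*

*Proof.* Use induction on $|x|+|y|$. By symmetry we may assume $|y|\ge2$. Split $y$ into nonempty parts $y_1,y_2$, each either contained in $d$ or disjoint from $d$. With $z=d\setminus xy$, induction gives
$$x\perp y_1\mid z\cup(y_2\cap d),\qquad x\perp y_2\mid z\cup(y_1\cap d).$$
Now $x\perp y\mid z$ follows by composition, contraction or intersection, according as none, one or both of the parts lie in $d$. ∎

**Proposition 1. Independence without active walks.** *If no walk between $\alpha$ and $\beta$ is active given $c$, then $\alpha\perp\beta\mid c$ in every compositional graphoid generated over $G$.*

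*Proof.* In this proof, "walk" means a possibly empty walk that starts in $\alpha$ and is active given $c$. Define

- $x$: the nodes outside $c$ at which some walk ends without a head;
- $y$: the nodes outside $c$ at which no walk ends;
- $c^+$: the nodes of $c$ at which some walk ends with a head.

Then $\alpha\subseteq x$ and $\beta\subseteq y$. Also $v\subseteq xyc$, because context nodes carry no heads. The sets
$$\bar x=x\cup c^+,\qquad \bar y=y\cup(c\setminus c^+)$$
are disjoint, and no walk ends with a head in $\bar y$.

A walk that puts a node into $x$ can be continued along any edge. A walk that puts a node into $c^+$ can be continued along any edge with a head at that node. Therefore:

(a) all parents of nodes in $\bar x$ lie in $xc$;

(b) no dashed line joins $\bar x$ to $\bar y$, and no full line joins $x$ to $y$.

At each node outside $yc$ some walk ends, and it can be continued along any arrow leaving that node. Therefore:

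(c) all parents of nodes in $\bar y$ lie in $yc$.

Let $x_j,y_j,c_j$ be the intersections of $x,y,c$ with $g_{>j}$. We show that
$$x_j\perp y_j\mid c_j\qquad\text{for } j=J,\dots,0. \tag{5}$$
For $j=J$, this follows from (1), (b) and Lemma 1 with $d=v$.

Assume (5) for some $j\ge1$, and put $s=\bar x\cap g_j$ and $t=\bar y\cap g_j$. By (a), no edge joins $s$ to $g_{>j}\setminus x_jc_j$. By (b) and (c), no edge joins $t$ to $s\cup(g_{>j}\setminus y_jc_j)$. Hence (1), Lemma 1 with $d=g_{>j}$, and decomposition give
$$s\perp y_j\mid x_jc_j,\qquad t\perp sx_j\mid y_jc_j.$$
Contracting (5) with the first statement gives $sx_j\perp y_j\mid c_j$. Contracting this with the second gives $sx_j\perp ty_j\mid c_j$. Since $c\cap g_j\subseteq st$, weak union moves these nodes into the conditioning set and yields (5) for $j-1$.

For $j=0$ we have $x\perp y\mid c$, and decomposition gives $\alpha\perp\beta\mid c$. ∎

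**Dependences.** In the Gaussian family, fix the diagonals of $W$ and $\Lambda_{vv}$ at one. Give each edge $e$ a weight $\theta_e$, equal to $B_{ik}$ for an arrow, $W_{ik}$ for a dashed line and $-\Lambda_{ik}$ for a full line. For a walk $\omega$, let $\theta^\omega$ be the product of its edge weights, with multiplicity, and let $\kappa(\omega)$ be its number of collisions.

**Lemma 2. A tracing rule for conditional covariances.** *For $i,k\notin c$ and all sufficiently small weights,*
$$\sigma_{ik|c}=\sum_\omega(-1)^{\kappa(\omega)}\,\theta^\omega. \tag{6}$$
*The sum runs over the walks from $i$ to $k$ that are active given $c$, and it converges absolutely.*

*Proof.* Put $n=N\setminus c$ and let $u'$ be a copy of $u$. On the index set $n\cup u'$ consider
$$M=\begin{pmatrix}\Lambda_{nn}&H_{un}^{\mathrm T}\\ H_{un}&-W\end{pmatrix}.$$
By (2), the Schur complement of $-W$ is $(\Sigma^{-1})_{nn}$, the inverse of $\operatorname{cov}(Y_n\mid Y_c)$. Thus $\sigma_{ik|c}=(M^{-1})_{ik}$.

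Read the index $h$ as "tail at $h$" and $h'$ as "head at $h$". Write $M=M_0-E$, where $M_0$ is the value at $\theta=0$. The symmetric matrix $E$ has the entry $\theta_e$ in the position given by the two ends of $e$, and zeros elsewhere. Edges with a tail in $c$ do not appear in $E$, and they occur in no active walk from $i$ to $k$.

The matrix $M_0$ is block-diagonal by nodes, and so is $T=M_0^{-1}$:

| node $h$ | indices | block of $M_0$ | block of $T$ |
|---|---|---|---|
| $h\in v\setminus c$ | $h$ | $1$ | $1$ |
| $h\in u\setminus c$ | $h,h'$ | $\begin{pmatrix}0&1\\1&-1\end{pmatrix}$ | $\begin{pmatrix}1&1\\1&0\end{pmatrix}$ |
| $h\in u\cap c$ | $h'$ | $-1$ | $-1$ |

For small weights,
$$M^{-1}=T+TET+TETET+\cdots,$$
with absolute convergence. The $ik$-entry of the term with $l$ factors $E$ is a sum over walks with $l$ edges. By the table, $T$ contributes the factor $1$ at each endpoint and at each transmitting visit outside $c$. It contributes $0$ at a collision outside $c$ and $-1$ at a collision in $c$. This is (6). ∎

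For instance, $2\rightarrow1\leftarrow3$ with weights $\theta,\phi$ has $\sigma_{23|1}=-\theta\phi/(1+\theta^2+\phi^2)$. Its geometric series counts the walks that return repeatedly to node 1.

**Proposition 2. Dependence along active walks.** *The parameter space of the Gaussian family has a Lebesgue null set outside which the following holds. The graph $G$ is a dependence base, and $\alpha\pitchfork\beta\mid c$ whenever some walk between $\alpha$ and $\beta$ is active given $c$.*

*Proof.* Suppose such a walk joins $i\in\alpha$ to $k\in\beta$. On each walk in (6), the collisions are exactly the visits to $c$. So $2\kappa(\omega)$ is the number of heads in $c$ on the edges of $\omega$, counted with multiplicity. This number is determined by the monomial $\theta^\omega$. Equal monomials therefore have equal signs, and the nonempty sum (6) is a nonzero power series.

Hence $\sigma_{ik|c}$, which by (2) is a rational function of all the parameters, is not identically zero. Its zeros form a null set. Take the union of these sets over the finitely many such triples $(i,k,c)$, together with the hyperplanes on which an edge parameter vanishes. ∎

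## 5 Reading the induced edge matrices

**Lemma 3. Edge matrices record active walks.** *For $i\ne k$, the $ik$-entry of a matrix in (4) is one if and only if some walk from $i$ to $k$ is active given $b$.*

*Proof.* Call a walk a *segment* if all its inner visits are transmitting and in $a$. An active walk given $b$ is a chain of segments that meet head to head in $r$.

Call a walk *anterior* if each of its edges has a tail at its far end. The matrix $\mathcal K$ records the anterior segments, including the empty ones. A nonempty anterior walk starting at a response has a head there.

Once a segment enters a node by a head, it can only go on along arrows pointing forward. So every segment consists of an anterior walk, at most one dashed line, and a reversed anterior walk, any of which may be empty. Conversely, a walk of this shape has no collision. Reading these three parts from $\mathcal K$, $\mathcal W$ and $\mathcal L$ gives:

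| segments | recorded by the nonzero entries of |
|---|---|
| from any node to $b$, ending without a head | $\mathcal K_{Nb}$ |
| from $a$ to $a$ | $\mathcal K_{aa}\mathcal V_{aa}\mathcal K_{aa}^{\mathrm T}$ |
| from $a$ to $r$, ending with a head | $\mathcal F=\mathcal K_{aa}\mathcal V_{ar}$ |
| from $r$ to $r$, empty or with heads at both ends | $\mathcal V_{rr}$ |

Nodes in $b\cap v$ have only a diagonal one in $\mathcal V$. So $\mathcal Q_{rr}$ is the transitive closure of $\mathcal V_{rr}$, the block $\mathcal Q_{a,b\cap v}$ is zero, and
$$\mathcal Q_{ar}=\operatorname{In}[\mathcal V_{ar}\mathcal Q_{rr}],\qquad \mathcal Q_{aa}=\operatorname{In}[\mathcal V_{aa}+\mathcal V_{ar}\mathcal Q_{rr}\mathcal V_{ra}].$$
The matrices in (4) are therefore the indicators of
$$\mathcal K_{ab}+\mathcal F\mathcal Q_{rr}\mathcal K_{rb},\qquad
\mathcal K_{aa}\mathcal V_{aa}\mathcal K_{aa}^{\mathrm T}+\mathcal F\mathcal Q_{rr}\mathcal F^{\mathrm T},\qquad
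\mathcal K_{bb}+\mathcal K_{rb}^{\mathrm T}\mathcal Q_{rr}\mathcal K_{rb}.$$
Each nonzero product here gives a chain of segments whose nonempty members meet head to head in $r$, hence an active walk.

Conversely, an active walk with no head in $r$ is a single segment and appears in the first summand. Any other active walk, cut at each visit where it has a head in $r$, appears in the second. A cut at an endpoint leaves an empty piece. ∎

**Theorem 1. Edge criteria for independence and dependence.** *Let $\alpha,\beta,c,m$ partition $N$, where $c$ and $m$ may be empty. Put $a=\alpha m$ and $b=\beta c$, and let $\mathcal P_{\alpha|\beta.c}$ be the $(\alpha,\beta)$ submatrix of $\mathcal P_{a|b}$.*

1. *If $\mathcal P_{\alpha|\beta.c}=0$, then $\alpha\perp\beta\mid c$ in every compositional graphoid generated over $G$. This includes every traceable regression with dependence base $G$.*
2. *If $\mathcal P_{\alpha|\beta.c}\neq0$, then $G$ implies $\alpha\pitchfork\beta\mid c$. More precisely, outside one null set that depends only on $G$, every member of the Gaussian family has dependence base $G$ and satisfies $\alpha\pitchfork\beta\mid c$.*
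3. *For any split $N=(a,b)$ and $i\ne k$, the $ik$-entry of each matrix in (4) decides the statement $i\perp k\mid b\setminus\{i,k\}$ in the same two senses.*

*Proof.* By Lemma 3, $\mathcal P_{\alpha|\beta.c}\ne0$ exactly when a walk between $\alpha$ and $\beta$ is active given $\beta c$. By the endpoint rule, $\beta c$ may be replaced by $c$. Propositions 1 and 2 now give parts 1 and 2. For part 3, use the endpoint rule to replace $b$ by $b\setminus\{i,k\}$. ∎

For Gaussian variables, the statement in part 3 is the vanishing of the $ik$-entry of the regression coefficient matrix $\Pi_{a|b}$, the conditional covariance matrix $\Sigma_{aa|b}$ or the marginal concentration matrix $\Sigma^{bb.a}$. So (4) gives exactly their structural zeros, as Proposition 2 of Wermuth (2012) requires.

The distributions in part 2 are faithful to $G$. They are also traceable in the full sense of her Definition 2, since a dependence-inducing $\mathsf V$ is an active walk with two edges.

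**Distributions without path cancellations.** The theorem is now proved. To state the dependence part for a single distribution of any type, we add the standard passage from walks to paths.

Call a walk *open given $c$* if its transmitting visits are outside $c$ and each collision is in $c$ or at an ancestor of a node in $c$. Open paths with no inner node in $\alpha\beta$ are the active paths of Wermuth (2012). Say that a distribution has a *path cancellation* if $i\perp k\mid c$ holds for some $i,k,c$ although an $ik$-path is open given $c$.

**Corollary 1. Agreement with the path criterion.** *$\mathcal P_{\alpha|\beta.c}\ne0$ if and only if some path between $\alpha$ and $\beta$ is open given $c$. Hence, in a traceable regression without path cancellations, $\alpha\pitchfork\beta\mid c$ if and only if $\mathcal P_{\alpha|\beta.c}\ne0$.*

*Proof.* At each collision outside $c$ on an open path, insert a shortest directed path to $c$ followed by its reverse. The result is an active walk.

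Conversely, an active walk is open. Take a shortest open walk between $\alpha$ and $\beta$; it has no inner node in $\alpha\beta$. Suppose it visits $h$ twice, and delete the part between the two visits. If the merged visit is transmitting, then so was one of the old visits, and $h\notin c$. If it is a collision, the walk first entered $h$ by a head. That visit was either a collision or was followed by forward arrows up to a collision, since arrows form no cycle. So $h$ is in $c$ or is an ancestor of a node in $c$. In both cases the shorter walk is open, a contradiction.

The last claim follows from Theorem 1 and decomposition. ∎

## 6 Discussion

The proof shows where each assumption is used. Composition and intersection enter only in Lemma 1, with $d$ equal to the context or to the past of a block. Singleton transitivity and the dependences attached to the edges are not needed for the independence part. For the dependence part, bordering the concentration matrix makes it linear in the edge weights. The definition of an active walk then appears as the inverse of blocks of size at most two.

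Formula (6) also describes Gaussian path cancellations for small weights. They are numerical coincidences between different monomials and never hold for the whole family.

Deciding whether one given distribution is free of such coincidences is a separate problem. Example III shows that composition, intersection and set transitivity do not ensure faithfulness to a given dependence base. That implication in Corollary 2 of Wermuth (2012) therefore fails for single distributions, and we do not claim it. Necessary and sufficient conditions for faithfulness are given by Sadeghi (2017).
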